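# Stochastic separation for strongly log-concave mixtures: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general stochastic separation theorem of Grechuk, Gorban and Tyukin gives an explicit sample size up to which points from a mixture of strongly log-concave distributions are Fisher separable with high probability. Its known proof rests on the logarithmic Sobolev inequality and the resulting concentration of Lipschitz functions. We give a proof that uses neither. It consists of completing a square, applying Prékopa's theorem on marginals, and applying Markov's inequality. The short proof of Prékopa's theorem is included, so no concentration result is assumed. One estimate implies all four theorems of those authors on strongly log-concave data and improves their bounds. The universal constant 1/4 in its exponent is optimal. The mixture theorem is printed in the original arXiv text with the constant 1/2, although its proof gives 1/4, and we show that it is false with 1/2.

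**Keywords:** stochastic separation, Fisher discriminant, strong log-concavity, Prékopa's theorem, blessing of dimensionality

## 1. Introduction: How much concentration theory does separation need?

A large random sample in the plane usually has most of its points inside its convex hull. In high dimension, even an exponentially large sample may consist of extreme points only (Donoho & Tanner, 2009). Gorban & Tyukin (2017) showed, for basic families of distributions, that the separating hyperplanes can be written down explicitly as Fisher discriminants. An error of an Artificial Intelligence system can then be isolated and corrected without retraining the system (Gorban et al., 2018).

Grechuk, Gorban & Tyukin (2021), cited below as GGT, gave explicit sample sizes for many classes of distributions. Their general theorem (Theorem 11) concerns convex combinations of strongly log-concave distributions. It is accompanied by versions for isotropic data (Theorems 8 and 9) and for non-identically distributed data (Theorem 10). All numbers and formulas quoted from GGT refer to the arXiv text. These results raise three questions:

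1. Can the general theorem be proved directly from convexity, without logarithmic Sobolev or Poincaré inequalities?
2. Can one argument give all four theorems with no loss in the constants?
3. What is the best universal constant in the exponent?

We answer all three. Sec. 2 fixes the notation, and Sec. 3 states the known theorems and describes their proofs. The whole proof of the general theorem is in Sec. 4.1. The isotropic theorems follow in Sec. 4.2, and Sec. 4.3 shows that the constant is optimal. Secs. 5 and 6 compare the proofs and explain the gain. The separate results of GGT on spherically invariant and product distributions are not treated here.

## 2. Fisher separability and strong log-concavity

Throughout, $(\cdot,\cdot)$ and $\|\cdot\|$ are the Euclidean inner product and norm in $\mathbb R^n$, $\alpha\in(0,1]$, and $\delta>0$.

**Definition 1.** An ordered pair $x,y$ is *$\alpha$-inseparable* if $\alpha\|x\|^2\le (x,y)$. For a sample $F=\{x_1,\dots,x_M\}$, let $N$ be the number of $\alpha$-inseparable pairs $x_r,x_s$ with $r\ne s$. The sample is *$\alpha$-Fisher separable* if $N=0$.

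Since $\mathbb P[N\ge1]\le\mathbb E[N]$, the inequality $\mathbb E[N]<\delta$ implies that $F$ is $\alpha$-Fisher separable with probability greater than $1-\delta$. We therefore state all conclusions in terms of $\mathbb E[N]$.

**Definition 2.** A function $h:\mathbb R^n\to[0,\infty)$ is *log-concave* if
$$h((1-\theta)z_0+\theta z_1)\ge h(z_0)^{1-\theta}h(z_1)^\theta$$
for all $z_0,z_1$ and all $\theta\in(0,1)$. A probability density $\rho$ is *strongly log-concave with constant $\gamma>0$*, or *$\gamma$-SLC*, if
$$\rho(z)=h(z)\,e^{-\gamma\|z\|^2/2}\quad\text{with $h$ log-concave.}\tag{1}$$
A distribution is *isotropic* if it has zero mean and identity covariance matrix.

The convex function $-\log h$ in (1) lies above some affine function. Hence $\rho$ has Gaussian tails, and all exponential moments below are finite and can be differentiated under the integral sign.

## 3. Analysis of the known theorems and their proofs

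Gorban et al. (2018, Corollary 4) proved that exponentially many i.i.d. points from an isotropic SLC distribution are Fisher separable with high probability, without specifying the constants. GGT made this explicit and extended it to the following setting.

Let $f_1,\dots,f_k$ be densities in $\mathbb R^n$, where $f_i$ is $\gamma_i$-SLC. Put
$$m_i=\int z f_i(z)\,dz,\qquad \mu_i=\int\|z\|f_i(z)\,dz,\qquad \sigma_i=\gamma_i^{-1/2}.$$
Assume that
$$d_{ij}:=\alpha\mu_i-\|m_j\|>0\quad\text{for all }1\le i,j\le k,\tag{2}$$
and define
$$A=\min_{i,j}\frac{d_{ij}^2}{(\alpha\sigma_i+\sigma_j)^2}
=\min_{i,j}\frac{\gamma_i\gamma_j(\alpha\mu_i-\|m_j\|)^2}{(\alpha\sqrt{\gamma_j}+\sqrt{\gamma_i})^2}.$$

**Theorem 1** (GGT, Theorems 10 and 11; see Remark 1). *Assume (2). Let $x_1,\dots,x_M$ be i.i.d. points from a convex combination of $f_1,\dots,f_k$, or let $k=M$ and let the points be independent with densities $f_1,\dots,f_M$. If*
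$$M<\sqrt{\delta/2}\;e^{A/4},\tag{3}$$
*then $\mathbb E[N]<\delta$.*

**Remark 1.** GGT print $e^{A/2}$ in place of $e^{A/4}$. Their proof bounds the probability that one pair is inseparable by $2e^{-A/2}$. Passing from this to a bound on $M$ requires a square root, which gives (3). This square root is taken correctly in their Theorem 8. Example 2 below shows that the statement with $e^{A/2}$ is false, so the correction is necessary.

**Theorem 2** (GGT, Theorems 8 and 9). *Let $x_1,\dots,x_M$ be i.i.d. points from an isotropic $\gamma$-SLC distribution, and put $\nu=\gamma n-1$. Then $\mathbb E[N]<\delta$ in each of the following cases:*

*(a)* $\displaystyle M<\sqrt{\delta/2}\,\exp\left(\frac{\alpha^2\nu}{4(1+\alpha)^2}\right)$;

*(b)* $\displaystyle n>\frac{1+2\alpha^2}{\gamma\alpha^2}$ *and* $M<\sqrt{\delta/K}$, *where*
$$K=\frac{\alpha^2\sqrt{2\pi\nu}}{(1+\alpha^2)^{3/2}}\exp\left(-\frac{\alpha^2\nu}{2(1+\alpha^2)}\right)+\exp\left(-\frac{\alpha^2\nu}{2}\right).$$

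The proofs in GGT take three results from Ledoux (2001): the logarithmic Sobolev inequality of Bakry & Émery (1985), the concentration of Lipschitz functions obtained from it by Herbst's argument, and, for Theorem 2, the Poincaré inequality. Theorems 1 and 2(a) are then proved by splitting according to whether $\|x\|$ exceeds a threshold and balancing the two terms. Theorem 2(b) has a separate proof, with an integral evaluated by computer algebra and a monotonicity argument. We know of no later simplification. The recent overview by Grechuk et al. (2026, Theorem 2.5) quotes the bound of Theorem 2(a) unchanged.

Our argument has the following precedents. Maurey (1991) and Bobkov & Ledoux (2000) derived Gaussian concentration from the Prékopa–Leindler inequality. Closest in method is the work of Fradelizi, Madiman & Wang (2016) on the information content of a log-concave vector. They use Prékopa's theorem to show that a normalized Laplace transform is log-concave, and deduce both variance and deviation bounds. We follow that pattern with a different transform. The resulting inequalities (5) and (6) are known special cases of the Herbst and Poincaré bounds, and the last step is the method of Chernoff (1952), which GGT use for product distributions. Our contribution is the direct route to (5) and (6) for the norm, together with the choice of the variable to which Chernoff's method is applied.

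## 4. Separation theorems for strongly log-concave data

### 4.1. Independent data from mixtures

We prove the following stronger form of Theorem 1.

**Theorem 3.** *Assume (2), and put*
$$B=\min_{i,j}\frac{d_{ij}^2}{\alpha^2\sigma_i^2+\sigma_j^2}.$$
*Let $x_1,\dots,x_M$ be independent points, each drawn from a convex combination of $f_1,\dots,f_k$, with weights that may vary from point to point. Then*
$$\mathbb E[N]\le M(M-1)\,e^{-B/2}.\tag{4}$$
*In particular, $\mathbb E[N]<\delta$ whenever $M\le\sqrt\delta\,e^{B/4}$.*

Since $\alpha^2\sigma_i^2+\sigma_j^2<(\alpha\sigma_i+\sigma_j)^2$, we have $B>A$, so Theorem 3 contains Theorem 1. If $\alpha=1$ and all $\gamma_i$ are equal, then $B=2A$. In that case Theorem 3 even gives the bound printed in GGT.

The only tool is the following theorem of Prékopa (1973). We include its classical proof by level sets (see Brascamp & Lieb, 1976).

**Proposition 1.** *Let $G$ be log-concave on $\mathbb R^\ell\times\mathbb R^n$, and let $H(w)=\int G(w,z)\,dz$ be finite for all $w$. Then $H$ is log-concave.*

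**Proof.** By monotone convergence, we may replace $G$ with $\min(G,R)\,\mathbf 1_{[-R,R]^{\ell+n}}$. So assume that $G$ is bounded and has bounded support. Integrating one coordinate at a time, we may also assume $n=1$.

Fix $\theta\in(0,1)$ and $w_0,w_1$ with $H(w_0),H(w_1)>0$. Put
$$w_\theta=(1-\theta)w_0+\theta w_1,\quad a_0=\sup_zG(w_0,z),\quad a_1=\sup_zG(w_1,z),\quad a_\theta=a_0^{1-\theta}a_1^\theta.$$
For $0<r<1$ and $j\in\{0,\theta,1\}$, the set $I_j(r)=\{z:G(w_j,z)>ra_j\}$ is an interval. The intervals $I_0(r)$ and $I_1(r)$ are nonempty, and log-concavity gives $I_\theta(r)\supset(1-\theta)I_0(r)+\theta I_1(r)$. Thus the lengths satisfy $|I_\theta(r)|\ge(1-\theta)|I_0(r)|+\theta|I_1(r)|$. Integrating over $r\in(0,1)$ and using the arithmetic–geometric mean inequality, we get
$$\frac{H(w_\theta)}{a_\theta}\ge(1-\theta)\frac{H(w_0)}{a_0}+\theta\,\frac{H(w_1)}{a_1}\ge\frac{H(w_0)^{1-\theta}H(w_1)^\theta}{a_\theta}.\qquad\square$$

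Strong log-concavity enters only in the next proposition.

**Proposition 2.** *Let $x$ have a $\gamma$-SLC density. Let $p(z)=\|z\|$, or let $p(z)=(u,z)$ for a unit vector $u$. Then*
$$\mathbb E\big[e^{-tp(x)}\big]\le\exp\left(-t\,\mathbb E[p(x)]+\frac{t^2}{2\gamma}\right)\quad\text{for all }t\ge0,\tag{5}$$
$$\operatorname{Var}[p(x)]\le1/\gamma.\tag{6}$$

**Proof.** Put $L(t)=\log\mathbb E[e^{-tp(x)}]-t^2/(2\gamma)$. By (1),
$$e^{L(t)}=\int h(z)\,e^{-\gamma Q(t,z)/2}\,dz,\qquad Q(t,z)=\|z\|^2+\frac{2t}{\gamma}\,p(z)+\frac{t^2}{\gamma^2}.$$
For the two choices of $p$, respectively,
$$Q(t,z)=\big(\|z\|+t/\gamma\big)^2\qquad\text{and}\qquad Q(t,z)=\|z+tu/\gamma\|^2.$$
On $[0,\infty)\times\mathbb R^n$, each of these is the square of a nonnegative convex function, and so is convex. The integrand, extended by zero to $t<0$, is therefore log-concave in $(t,z)$. By Proposition 1, $L$ is concave on $[0,\infty)$. Also,
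$$L(0)=0,\qquad L'(0)=-\mathbb E[p(x)],\qquad L''(0)=\operatorname{Var}[p(x)]-1/\gamma.$$
Now (5) is the inequality $L(t)\le tL'(0)$, and (6) is the inequality $L''(0)\le0$. $\square$

**Proof of Theorem 3.** Let $x$ and $y$ be independent, with densities $f_i$ and $f_j$. The unit vector $u=x/\|x\|$ is defined almost surely, and the pair $x,y$ is inseparable exactly when
$$Z:=(u,y)-\alpha\|x\|\ge0.$$
Let $t\ge0$. Apply (5) first to $y$, with $x$ fixed and $p(z)=(-u,z)$, and use $(u,m_j)\le\|m_j\|$. Then apply (5) to $x$, with $p(z)=\|z\|$ and $\alpha t$ in place of $t$. This gives
$$
\begin{aligned}
\mathbb P[Z\ge0]\le\mathbb E\big[e^{tZ}\big]
&\le e^{t\|m_j\|+\sigma_j^2t^2/2}\;\mathbb E\big[e^{-\alpha t\|x\|}\big]\\
&\le\exp\left(-t\,d_{ij}+\frac{t^2}{2}\big(\alpha^2\sigma_i^2+\sigma_j^2\big)\right).
\end{aligned}
$$
For $t=d_{ij}/(\alpha^2\sigma_i^2+\sigma_j^2)$, the right-hand side is at most $e^{-B/2}$.

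The joint density of any two sample points is a convex combination of the products $f_i(x)f_j(y)$. Hence each of the $M(M-1)$ ordered pairs is inseparable with probability at most $e^{-B/2}$, and (4) follows. $\square$

### 4.2. I.i.d. data from an isotropic distribution

**Corollary 1.** *Let $x_1,\dots,x_M$ be i.i.d. points from an isotropic $\gamma$-SLC distribution in $\mathbb R^n$. If*
$$M\le\sqrt\delta\,\exp\left(\frac{\alpha^2(\gamma n-1)}{4(1+\alpha^2)}\right),\tag{7}$$
*then $\mathbb E[N]<\delta$.*

Bound (7) is as simple as that of Theorem 2(a). It has the exponential rate of Theorem 2(b), and for fixed $\alpha$ and $\gamma$ it exceeds that bound by a factor of order $n^{1/4}$.

**Example 1.** Table 1 compares the three bounds at confidence level 99%.

*Table 1. Admissible sample sizes for $\alpha=1$, $\gamma=0.8$, $\delta=0.01$, rounded down.*

| $n$ | Theorem 2(a) | Theorem 2(b) | Corollary 1 |
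|---|---|---|---|
| 100 | 9 | 692 | 1943 |
| 200 | 1463 | $1.2\cdot10^{7}$ | $4.2\cdot10^{7}$ |
| 500 | $4.7\cdot10^{9}$ | $1.1\cdot10^{20}$ | $4.5\cdot10^{20}$ |

**Proof of Corollary 1 and Theorem 2.** Take $k=1$. Then $m_1=0$, so (2) holds. Isotropy and (6) give $\mu_1^2=n-\operatorname{Var}[\|x_1\|]\ge n-1/\gamma$. With $\nu=\gamma n-1$, it follows that
$$A\ge\frac{\alpha^2\nu}{(1+\alpha)^2},\qquad B\ge\frac{\alpha^2\nu}{1+\alpha^2}.\tag{8}$$
Thus Theorem 2(a) follows from Theorem 1, and Corollary 1 follows from Theorem 3.

In case (b) we have $\nu>0$. Put $v=\alpha^2\sqrt{\nu/(1+\alpha^2)}$. Then
$$K\exp\left(\frac{\alpha^2\nu}{2(1+\alpha^2)}\right)=\frac{\sqrt{2\pi}}{1+\alpha^2}\,v+e^{-v^2/2}\ge v+e^{-v^2/2}\ge1.$$
The last inequality is clear for $v\ge1$, and follows from $e^{-v^2/2}\ge1-v^2/2$ for $v\le1$. Hence $M<\sqrt{\delta/K}$ implies (7). $\square$

### 4.3. Optimality of the constant

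The next example shows that $1/4$ cannot be replaced by a larger universal constant in Theorem 1. Since $B>A$, the same holds for Theorem 3. The example is not used in the proofs above.

**Example 2.** Let $c>1/4$ and $a>0$, and choose $\alpha\in(0,1)$ such that
$$-\log(1-\alpha^2)<\frac{4c\,\alpha^2}{(1+\alpha)^2}.\tag{9}$$
Every sufficiently small $\alpha$ has this property. Let $F$ consist of $M$ independent standard normal points in $\mathbb R^n$, so that $k=1$ and $\gamma_1=1$. If $M\ge a\,e^{cA}$, then the probability that $F$ is $\alpha$-Fisher separable tends to $0$ as $n\to\infty$.

**Detail.** Let $S$ count the unordered pairs of sample points with $(x_r,x_s)\ge\alpha\|x_r\|\|x_s\|$. Such a pair is inseparable when its shorter vector is listed first. So it suffices to show that $\mathbb P[S=0]\to0$.

By rotational invariance, the event for the pair $\{r,s\}$ has the same conditional probability $q$ for every nonzero value of $x_r$. These events are therefore pairwise independent. Hence $\operatorname{Var}[S]\le\mathbb E[S]$, and Chebyshev's inequality gives $\mathbb P[S=0]\le1/\mathbb E[S]$.

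For $n\ge3$, the cosine of the angle between two sample points has density $c_n(1-\tau^2)^{(n-3)/2}$ on $[-1,1]$, where $c_n\ge1/2$. Thus, for every $\beta\in(\alpha,1)$,
$$q\ge\tfrac12(\beta-\alpha)(1-\beta^2)^{n/2}.$$
Together with (8), this gives, for large $n$ and some $C>0$ independent of $n$,
$$\mathbb E[S]=\binom M2q\ge C\exp\left(\frac n2\left(\frac{4c\,\alpha^2}{(1+\alpha)^2}+\log(1-\beta^2)\right)\right).$$
By (9), the right-hand side tends to infinity if $\beta$ is close enough to $\alpha$. $\square$

For $c=1/2$, condition (9) holds with $\alpha=1/4$, because $\log(16/15)<1/15<2/25$. This proves the claim in Remark 1.

## 5. Summary: a guide to the two proofs

Table 2 lists the steps of the original proofs and what replaces them here.

*Table 2. Comparison of the proofs.*

| Step | GGT | This paper |
|---|---|---|
| Deviations of $\lVert x\rVert$ and $(u,y)$ | Logarithmic Sobolev inequality and Herbst's argument, both cited | The concave function $L$ lies below its tangent at $0$ |
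| Lower bound on the mean norm | Poincaré inequality, cited | $L''(0)\le0$ |
| Probability for one pair | Splitting at a threshold and balancing two tails | Markov's inequality for $e^{tZ}$ |
| Sharper isotropic bound | Separate integration by computer algebra and a monotonicity argument | The case $k=1$ |

Theorem 3 also covers independent points drawn from different mixtures, an extension that GGT mention without details.

## 6. Conclusion: why does the shorter proof give more?

Fisher separability of a pair depends on two scalar quantities, the length of one point and a projection of the other. It can fail only if the length is too small or the projection is too large. For these two deviations, the exponential weight combines with the Gaussian factor in (1) to form a convex square. A concentration theorem for all Lipschitz functions is therefore unnecessary.

Estimating the two deviations separately adds their scales and produces $(\alpha\sigma_i+\sigma_j)^2$. Estimating them in one exponential moment adds the squares of the scales and produces $\alpha^2\sigma_i^2+\sigma_j^2$. This accounts for the improvement from $A$ to $B$.

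The constant $1/4$ is optimal over all thresholds and distributions, but a particular case may allow more. For the standard normal distribution and $\alpha=1$, bound (7) grows like $e^{n/8}$, while the exact bound for $\mathbb E[N]<\delta$ grows like $2^{n/4}$ up to a polynomial factor (GGT, Sec. 5.1).
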